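# Linear-Time Lossless Compression with All Smooth and Decomposable Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic circuit (PC) of size $|p|$ evaluates a likelihood in $O(|p|)$ time, but the known ways of compressing with it are slower. Liu, Mandt and Van den Broeck encode and decode $D$ variables in $O(\log(D)\cdot|p|)$ time when the circuit is structured-decomposable and balanced. For general decomposable circuits the known bound is $O(D\cdot|p|)$. We remove the logarithm and both structural assumptions. Every smooth and decomposable PC has a deterministic prefix-free code that encodes and decodes any single sample in $O(|p|)$ time, within $\log D\cdot\log|p|+O(\log|p|)$ bits of its negative log-likelihood. A polylogarithmic factor more time lowers this overhead to $2\log D+O(1)$ bits. For structured-decomposable PCs we compute all autoregressive conditionals in $O(|p|)$ time, so the overhead is below two bits. We also determine the worst-case monotone complexity of the marginals behind these conditionals. Without structure it is $\Theta(D\cdot|p|)$, even under the best variable order.

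## 1 Introduction

A model $p$ promises to describe a sample $\mathbf x$ in about $\log(1/p(\mathbf x))$ bits. Realizing this rate takes an encoder and a decoder, which may be much slower than evaluating $p(\mathbf x)$. Liu, Mandt and Van den Broeck (2022) showed that the gap is small for certain PCs. Their Theorem 1 states that a smooth, structured-decomposable and balanced PC has a variable order in which all prefix marginals of a sample can be computed in $O(\log(D)\cdot|p|)$ time. A streaming code then compresses and decompresses within the same bound. Later work improved the training and likelihoods of PCs for compression (Severo et al., 2025). We know of no improvement to this theorem, or to the $O(D\cdot|p|)$ bound for unstructured circuits.

This paper makes three contributions.

*Faster marginals under fewer assumptions.* For any smooth and decomposable PC and any order, all prefix marginals can be computed in $O(\kappa\cdot|p|)$ time, where $\kappa$ bounds the number of intervals in a unit's scope (Thm. 1). Structured-decomposable PCs admit $\kappa=1$, whether or not they are balanced.

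*A matching lower bound.* For algorithms that only add and multiply nonnegative numbers, the factor $\kappa$ is necessary over its whole range (Thm. 2).

*A linear-time code without structure.* Our main result (Thm. 3) avoids this lower bound by not computing the prefix marginals. It compresses with every smooth and decomposable PC in $O(|p|)$ time. The guarantee holds for each individual sample, with no randomness, batching or external source of bits.

**Notation.** Logarithms are in base 2. The variables are $\mathbf X=\{X_1,\dots,X_D\}$ with $D\ge2$, and $\mathbf x_{\le i}=(x_1,\dots,x_i)$. We write $\ell(\mathbf x)=\log(1/p(\mathbf x))$. The *overhead* of a codeword for $\mathbf x$ is its length minus $\ell(\mathbf x)$.

## 2 Conditionals Are the Bottleneck in Lossless Compression

Arithmetic coding in a variable order $\pi$ has overhead below two bits. The conditional probabilities it needs are obtained from the *prefix marginals*

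$$F_\pi(\mathbf x)=\{p(x_{\pi_1},\dots,x_{\pi_i})\}_{i=1}^D,\qquad G_\pi(\mathbf x)=\{p(x_{\pi_1},\dots,x_{\pi_{i-1}},X_{\pi_i}<x_{\pi_i})\}_{i=1}^D.$$

The decoder must work *online*: it needs the distribution of $X_{\pi_i}$ before it learns $x_{\pi_i}$. Using one pass over the circuit per marginal costs $O(D\cdot|p|)$.

Bits-back coding is an alternative. It treats the choices made at sum units as latent variables, and needs only their prior and posterior. Its weakness is that the encoder must first spend *initial bits* to draw the latent variables. On a single sample these bits are wasted, and their number can grow linearly with $D$. We show that polylogarithmically many suffice, whatever the shape of the circuit.

**Theorem 3 (informal).** *With any smooth and decomposable PC, a single sample can be compressed to nearly $\ell(\mathbf x)$ bits, and decompressed, in the same order of time as one likelihood evaluation.*

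**Table 1.** Worst-case guarantees for one sample. All circuits are smooth.

| Result | Circuits | Time | Overhead in bits |
|---|---|---|---|
| Liu et al. (2022) | structured-decomposable, balanced | $O(\log D\cdot\lvert p\rvert)$ | $<2$ |
| Thm. 1 | structured-decomposable | $O(\lvert p\rvert)$ | $<2$ |
| One pass per marginal | decomposable | $O(D\cdot\lvert p\rvert)$ | $<2$ |
| Thm. 3(a) | decomposable | $O(\lvert p\rvert)$ | $\log D\log\lvert p\rvert+O(\log\lvert p\rvert)$ |
| Thm. 3(b) | decomposable | $O(\lvert p\rvert\log^2D\log\lvert p\rvert)$ | $2\log D+O(1)$ |

## 3 Efficient (De)compression with Prefix Marginals

### 3.1 Background: Circuits and the Cost Model

**Definition 1 (PCs).** A PC is a rooted directed acyclic graph of units. An *input unit* $n$ computes a distribution $f_n$ of one variable. A *product unit* multiplies its children. A *sum unit* takes a convex combination of its children, with weight $\theta_e$ on edge $e$. We write $p_n$ for the function computed by $n$, and $p$ for that of the root. The *scope* $\phi(n)$ is the set of variables at or below $n$, and the root has scope $\mathbf X$. The size $|p|$ is the number of edges.

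**Definition 2 (Structural properties).** A PC is *smooth* if the children of each sum unit have equal scopes, and *decomposable* if the children of each product unit have disjoint scopes. A decomposable PC is *structured-decomposable* if product units with the same scope split it into the same ordered list of child scopes.

Liu et al. also require *balance*, meaning that each scope belongs to $O(|p|/D)$ units. We never use it.

In a smooth and decomposable PC, each $p_n$ is a distribution over $\phi(n)$. Any marginal takes one bottom-up pass, with the input units of unobserved variables set to 1.

We assume that every product unit has exactly two children. To arrange this, contract unary products and replace larger products by left-to-right chains. This at most doubles the size and preserves smoothness and decomposability. Parallel edges are allowed, and sums and products need not alternate.

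As in Liu et al., an arithmetic operation or comparison on probabilities costs one unit of time. Integers of $O(\log|p|)$ bits fit in a machine word, and rounding a number of that magnitude to an integer also costs one unit. Alphabets have bounded size, such as 256 for pixels. Thm. 1 does not need this bound if input probabilities and cumulative probabilities are available in constant time.

### 3.2 Prefix Marginals Without Balance

**Definition 3 (Runs).** Given an order $\pi$, a *run* of a unit $n$ is a maximal interval of positions $i$ with $X_{\pi_i}\in\phi(n)$. Let $\kappa_\pi$ be the largest number of runs of any unit.

Each unit carries two numbers. Its value $v(n)$ depends only on evidence inside its scope. Its weight $\alpha(n)$ in the value of the root depends only on evidence outside its scope. The root has weight 1, and

$$\alpha(c)=\sum_{e=(n,c)}\alpha(n)\cdot\begin{cases}\theta_e&\text{if $n$ is a sum unit},\\ v(c')&\text{if $n$ is a product unit with other child $c'$}.\end{cases}\tag{1}$$

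During a run of $n$, its weight is constant and its value is not needed. So each number has to be refreshed only once per run.

**Algorithm 1 (Prefix marginals).** Set $v(n)\leftarrow1$ for all $n$. For $i=1,\dots,D$:

1. For each unit with a run starting at $i$, parents first, recompute $\alpha$ by (1).
2. For any required set $B$ of values, report $p(x_{\pi_1},\dots,x_{\pi_{i-1}},X_{\pi_i}\in B)=\sum_n\alpha(n)f_n(B)$, summing over the input units of $X_{\pi_i}$.
3. For each unit with a run ending at $i$, children first, recompute $v$. An input unit receives $f_n(x_{\pi_i})$.

**Theorem 1.** *For every smooth and decomposable PC and every order $\pi$, Alg. 1 computes $F_\pi(\mathbf x)$ and $G_\pi(\mathbf x)$ online in $O(\kappa_\pi\cdot|p|)$ time. If the PC is structured-decomposable, an order with $\kappa_\pi=1$ can be found in $O(|p|)$ time.*

*Proof outline.* Every stored number is current when it is read, and every edge is used $O(\kappa_\pi)$ times. Appx. A.1 gives the full proof.

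### 3.3 A Matching Lower Bound

**Definition 4 (Monotone programs).** Give each input unit $n$ an indeterminate $y_n$, standing for $f_n(\mathbf x)$. Each member of $F_\pi$ is then a polynomial, obtained by placing $y_n$ at the observed input units and 1 at the others. A *monotone program* for $F_\pi$ computes these polynomials from the $y_n$ and nonnegative constants by a fixed sequence of binary additions and multiplications.

Such a program must work for all input distributions. It may depend arbitrarily on the graph, the sum weights and the order. Repeated marginalization, the algorithm of Liu et al. and Alg. 1 are all monotone.

**Theorem 2.** *For all $2\le k\le D$ there is a smooth and decomposable PC over $D$ Boolean variables, of size $O(kD^3)$, with the following properties. Some order has $\kappa_\pi\le k$. For every order $\pi$, every monotone program for $F_\pi$ uses $\Omega(k\cdot|p|)$ additions.*

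*Proof outline.* The circuit mixes $\Theta(k)$ bilinear forms, each across a different bipartition of the variables. Any order alternates across these bipartitions $\Omega(k^2)$ times in total. The forms come from a graph without 4-cycles, which prevents additions from being shared between alternations. Appx. A.2 gives the full proof.

**Related work.** The weights in (1) are the circuit derivatives of Darwiche (2003). Reusing messages during a left-to-right sweep is a classical idea. It appears in prefix probabilities for grammars (Stolcke, 1995) and in sampling from tensor networks (Ferris and Vidal, 2012), and the case $\kappa_\pi=1$ is its circuit analogue. The counting argument for Thm. 2 adapts the Sidon-set method for monotone circuits (Gashkov and Sergeev, 2012; Jukna, 2017) to a sequence of related outputs.

## 4 Extending (De)compression to All Decomposable PCs

With $k=D$, Thm. 2 shows that no monotone algorithm improves on $O(D\cdot|p|)$ for prefix marginals in general. We therefore code the latent choices of the circuit.

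First replace every input unit by a sum over indicators $[X_i=a]$, and delete zero-weight edges and unreachable units. Let $S=O(|p|)$ be the resulting number of units plus edges. Put

$$\delta=\frac1{2S},\qquad m=\lceil\log(8S^2)\rceil,\qquad \beta(n)=p_n(\mathbf x).$$

### 4.1 Background: Coding on a Stack

The encoder modifies a bit string by two reversible operations, which Appx. A.3 implements.

- $\mathrm{Put}(a;P)$ stores a symbol $a$ under a distribution $P$. Its *cost* is $\log(1/P(a))$.
- $\mathrm{Take}(Q)$ removes bits and returns a symbol $a$ with $Q(a)>0$. Its cost is $\log Q(a)\le0$.

Whenever the string is too short, it is padded with zeros. These are the initial bits whose number we must control.

### 4.2 Linear-Time (De)compression by Regions

The encoder walks down the circuit. At a sum unit it takes an outgoing edge from the stack. It then puts that edge back, this time described as an incoming edge of the child. The stack thus lends only the bits needed to name the current unit. At product units the encoder recurses, and the following definition keeps the recursion shallow.

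**Definition 5 (Regions).** The *region* $R(n)$ consists of $n$ and its descendants $g$ with $|\phi(g)|>|\phi(n)|/2$. Its *arcs* are the circuit edges inside $R(n)$, together with an arc $(g,\bot)$ to a new sink $\bot$ for each $g\in R(n)$ that has no child in $R(n)$. The children of $g$ outside $R(n)$ are its *side children*.

By smoothness, a sum unit has no side children, and its arcs keep their weights $\theta_e$. By decomposability, every other unit has exactly one outgoing arc, which we give weight 1. A product unit has one or two side children $s_1,s_2$, in a fixed order.

Define, independently of $\mathbf x$,

$$t(n)=1,\qquad t(c)=\sum_{e=(g,c)}t(g)\theta_e,\qquad P_c(e)=\frac{t(g)\theta_e}{t(c)}\quad\text{for each arc }e=(g,c).\tag{2}$$

Here $t(c)$ is the probability that a walk from $n$ with transition probabilities $\theta$ visits $c$. Hence $t(c)>0$ and $t(\bot)=1$, and $P_c$ is a distribution on the arcs entering $c$.

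The stack contents are not random, so they could steer the walk through many unlikely choices and drain the stack. To prevent this, each recursive call receives a threshold $0<\tau\le\beta(n)$ and discards the units that contribute too little.

Let $\lambda(g)$ be 1 for a sum unit, $\prod_j\beta(s_j)$ for a product unit, and $\beta(g)\in\{0,1\}$ for an indicator. Set $b(\bot)=1$ and, from the bottom of the region upwards,

$$b^\circ(g)=\lambda(g)\sum_{e=(g,c)}\theta_e\,b(c),\qquad b(g)=\begin{cases}b^\circ(g)&\text{if }t(g)\,b^\circ(g)\ge\delta\tau,\\0&\text{otherwise.}\end{cases}\tag{3}$$

Given $n$ and $\tau$, the number $b(g)$ depends only on the values of $\mathbf x$ in $\phi(g)$. This is what lets the decoder reproduce it.

For a sum unit $g$ with $b(g)>0$ we define a distribution $Q_g$ on its arcs $e=(g,c)$. For a product unit $g$ with $b(g)>0$ and arc $(g,c)$, we define a threshold $\tau_j$ for each side child $s_j$:

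$$Q_g(e)=\frac{\theta_e\,b(c)}{b(g)},\qquad\qquad \tau_j=\frac{\delta\tau}{t(g)\,b(c)\prod_{i<j}\beta(s_i)}.\tag{4}$$

**Algorithm 2 (Encoder and decoder).**

```
Enc(n, τ):
  build R(n) and t;  g ← n
  while g ≠ ⊥:
    if g is a sum unit then e ← Take(Q_g) else e ← the arc leaving g
    let e = (g, c)
    for each side child s_j of g, last to first: Enc(s_j, τ_j)
    Put(e; P_c);  g ← c

Dec(n, τ):
  build R(n) and t;  c ← ⊥
  while c ≠ n:
    undo a Put under P_c, obtaining e = (g, c)
    for each side child s_j of g, first to last: Dec(s_j, τ_j)
    if g is the indicator [X_i = a] then x_i ← a
    if g is a sum unit then undo the Take of e under Q_g
    c ← g
```

Both procedures compute $\beta$ and $b$ on demand and cache the results.

**Theorem 3.** *Let $p$ be a smooth and decomposable PC over $D$ variables. There are two prefix-free codes, with deterministic encoders and decoders, that satisfy the following for every sample $\mathbf x$.*

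*(a) The first has length at most $\ell(\mathbf x)+\log D\cdot\log|p|+O(\log|p|)$. Encoding and decoding take $O(|p|)$ time.*

*(b) The second has length at most $\ell(\mathbf x)+2\log D+O(1)$. Encoding and decoding take $O(|p|\log^2D\log|p|)$ time.*

*The times include all preprocessing.*

*Proof outline.* The regions met in one execution are disjoint, which gives linear time. The costs along a walk telescope, and all pruning together loses at most one bit. The thresholds limit the borrowed bits to $\log(1/\delta)$ per level of recursion, and there are at most $1+\log D$ levels. For (b), a suffix of $\mathbf x$ is coded directly and supplies the initial bits. Appx. A.3 and A.4 give the full proof.

Applying (a) to the product of $B$ copies of $p$ compresses $B$ samples in $O(B|p|)$ time, with *total* overhead $O(\log(BD)\log(B|p|))$.

**Related work.** Bits-back coding goes back to Wallace (1990) and Hinton and van Camp (1993). Townsend et al. (2019) implemented it with the asymmetric numeral systems of Duda (2013). Interleaving the two stack operations to save initial bits is due to Kingma et al. (2019).

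The closest construction is that of Townsend and Murray (2021). They interleave along a state space model, so that the initial bits do not grow with the sequence length, and they ask for an extension to hierarchical models. Our walk inside one region follows their pattern. Cutting a circuit at half the scope comes from depth reduction (Valiant et al., 1983), and $t$ is a local version of the top-down probabilities of Liu et al. Starting a bits-back coder with directly coded data appears in Townsend et al. (2020) and Ryder et al. (2022). What we add is the recursion over disjoint regions, the thresholds that make the bound hold for every sample, and the fast extraction of initial bits in (b).

## 5 Conclusions

Smoothness and decomposability suffice for linear-time compression close to the model's rate. Structured decomposability additionally gives the exact conditionals in linear time. We leave open whether constant overhead is possible in near-linear time for all decomposable PCs, and whether Thm. 2 survives when subtraction is allowed. Our bounds count arithmetic operations, as the earlier theorem does. We have not evaluated a floating-point implementation.

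# Supplementary Material

## A Proofs and Details of the Algorithms

### A.1 Proof of Theorem 1

Rename the variables so that $\pi$ is the identity.

**Two facts about the messages.** Let $v_i(n)$ be the value of $n$ under evidence $\mathbf x_{\le i}$, so that $v_0\equiv1$. For units whose scope contains $X_i$, let $\alpha_i$ be the solution of (1) with $v=v_{i-1}$. This is well defined because the parents of such a unit also contain $X_i$. Equivalently, $\alpha_i(n)$ is the sum, over paths from the root to $n$, of the product of the edge factors in (1).

If a sum unit contains $X_i$, so do all its children. If a product unit contains $X_i$, exactly one child does, and evidence on $X_i$ does not affect the other. Expanding the root along the units that contain $X_i$ gives the first fact:

$$p(\mathbf x_{\le i-1},X_i\in B)=\sum_{n\text{ an input unit of }X_i}\alpha_i(n)f_n(B).\tag{5}$$

The second fact is that $\alpha_i(n)=\alpha_{i-1}(n)$ whenever $X_{i-1},X_i\in\phi(n)$. Indeed, each unit $c'$ that contributes a factor to a path ending at $n$ has scope disjoint from $\phi(n)$. It therefore misses $X_{i-1}$, and $v_{i-1}(c')=v_{i-2}(c')$.

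**Correctness.** We prove two invariants by induction on $i$.

1. After step 1 of round $i$, we have $\alpha(n)=\alpha_i(n)$ whenever $X_i\in\phi(n)$.
2. After round $i$, we have $v(n)=v_i(n)$ unless $\phi(n)$ contains both $X_i$ and $X_{i+1}$.

The second holds for $i=0$ by the initialization.

Consider step 1 of round $i$. A unit that continues a run already has the right weight, by the second fact. A unit that starts a run reads the weights of its parents, which either continue a run or have just been refreshed. It also reads values of units that miss $X_i$, and these equal $v_{i-1}$ by invariant 2. This proves invariant 1, and step 2 is correct by (5).

Now consider step 3. A unit that misses $X_i$ already stores $v_{i-1}=v_i$. If a run of $n$ ends at $i$, each child of $n$ either misses $X_i$ or also ends a run at $i$. In both cases the child's value is current when $n$ reads it. This proves invariant 2.

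**Efficiency.** Each unit is refreshed at most $2\kappa_\pi$ times, each time at a cost proportional to its degree. Each input unit takes part in step 2 of only one round. The sorted run lists are computed bottom-up, by copying at sum units and merging at product units, in $O(\kappa_\pi)$ time per unit. Scanning the units in topological order then produces the ordered lists for steps 1 and 3. The total is $O(\kappa_\pi|p|)$.

**An order with one run.** Take a smooth structured-decomposable PC before its products are made binary. Descending from a unit whose scope $U$ has at least two variables, we reach a product unit that splits $U$ into at least two parts $U_1,\dots,U_r$. This list depends only on $U$. Splitting recursively from $\mathbf X$ gives an ordered tree of sets. By induction from the root, every scope occurs in this tree.

Order the variables by the leaves of the tree. Each $U$ is then an interval, and so is each set $U_1\cup\dots\cup U_j$ created by making products binary. Hence $\kappa_\pi=1$. To find the order in linear time, traverse the circuit, visiting one child of each sum unit and all children of each product unit in order. ∎

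### A.2 Proof of Theorem 2

Rounding $k$ down changes only constants, so assume $k=2^d$.

**Construction.** Choose a power of two $q$ with $D\le q<2D$. Consider the $q^2$ points $a$ and the $q^2$ non-vertical lines $b$ of the plane $\mathbb F_q^2$. Each point lies on $q$ of these lines, so there are $q^3$ incidences. Two distinct points lie on at most one common line.

Index $k$ *core* variables by $\mathbb F_2^d$. Each nonzero $h\in\mathbb F_2^d$ splits them into two *sides*, $L_h=\{i:\langle h,i\rangle=0\}$ and its complement $R_h$. Using a distinct input unit for each symbol $y$, build

$$U_{h,a}=\prod_{i\in L_h}y_{h,a,i},\qquad V_{h,b}=\prod_{i\in R_h}y_{h,b,i},\qquad \frac1{(k-1)q^2}\sum_{h\ne0}\sum_aU_{h,a}\cdot\Big(\frac1q\sum_{b\ni a}V_{h,b}\Big).$$

Multiply the last unit, in a chain, by one input unit for each remaining variable. The result is smooth and decomposable, and its size is $O(k(q^3+kq^2)+D)=O(kq^3)$. Listing the core first and the other variables in chain order gives $\kappa_\pi\le k$.

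**Good monomials.** Fix any order and a monotone program for it. Set the non-core inputs to 1 and eliminate gates that compute zero.

For $0\le t\le k/2$, let $A_t$ be the first $2t$ core variables in the order. For $t\ge1$, let $\Phi_t$ be an output whose observed core variables are $A_t$. Its monomials are

$$\prod_{i\in A_t\cap L_h}y_{h,a,i}\prod_{i\in A_t\cap R_h}y_{h,b,i}\qquad(h\ne0,\ a\in b).$$

Call a divisor of such a monomial *two-sided* if it involves both $L_h$ and $R_h$. A two-sided monomial determines $(h,a,b)$, so it divides at most one monomial of each $\Phi_t$.

Call $(t,h)$ *good* if the two variables of $A_t\setminus A_{t-1}$ lie on opposite sides for $h$. Each $t$ has exactly $k/2$ good choices of $h$. A good pair gives $q^3$ distinct monomials of $\Phi_t$, which we also call good. There are $k^2q^3/4$ good monomials in all.

**Charging.** Write $\mathrm{Mon}(g)$ for the set of monomials of a gate $g$. Given a good monomial $\omega$ of $\Phi_t$, walk down from that output. Maintain a gate $g$ and a factorization $\omega=\gamma\mu$ such that

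$$\mu\in\mathrm{Mon}(g),\qquad|\mathrm{Mon}(g)|\ge2,\qquad\gamma\cdot\mathrm{Mon}(g)\subseteq\mathrm{Mon}(\Phi_t).$$

Start with $\gamma=1$, and proceed as follows.

- At a multiplication, write $\mu=\mu_1\mu_2$ with one monomial from each operand. Some operand, say the first, has at least two monomials. Move to it and replace $(\gamma,\mu)$ by $(\gamma\mu_2,\mu_1)$.
- At an addition, choose an operand that contains $\mu$. If it has at least two monomials, move to it. Otherwise stop, and charge $\omega$ to the wire from that operand into $g$.

The conditions are preserved because nothing cancels. Inputs and constants have only one monomial, so the walk stops at an addition.

**No wire is charged twice.** Suppose that distinct good monomials $\omega$ of $\Phi_t$ and $\omega'$ of $\Phi_{t'}$, with $t\le t'$, are charged to the same wire into $g$. The wire carries a single monomial $\mu$, so $\omega=\gamma\mu$ and $\omega'=\gamma'\mu$. Choose $\nu\ne\mu$ in $\mathrm{Mon}(g)$. Then

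$$\gamma\mu,\ \gamma\nu\in\mathrm{Mon}(\Phi_t),\qquad\gamma'\mu,\ \gamma'\nu\in\mathrm{Mon}(\Phi_{t'}).\tag{6}$$

Since $\Phi_t$ is homogeneous, $\mu$ and $\nu$ have equal degree, and this degree is positive because $\mu\ne\nu$. Thus $\omega$ and $\omega'$ share an indeterminate and have the same $h$. By (6), neither $\gamma$ nor $\gamma'$ is two-sided.

Suppose $t<t'$. Then $\mu$ involves only variables of $A_{t'-1}$, so $\gamma'$ involves both variables of $A_{t'}\setminus A_{t'-1}$. Since $(t',h)$ is good, $\gamma'$ is two-sided, a contradiction.

Suppose $t=t'$. Then $\mu$ divides two monomials of $\Phi_t$, so it is not two-sided either. As $A_t$ meets both sides, $\mu$ covers exactly one side of $A_t$, and $\gamma,\gamma'$ cover exactly the other. By (6), $\nu$ has the same $h$ and covers the same side as $\mu$. Hence one of the pairs $\{\mu,\nu\}$ and $\{\gamma,\gamma'\}$ names two distinct points, and the other names two distinct lines. By (6), both points lie on both lines, a contradiction.

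Each addition has two incoming wires. The program therefore has at least $k^2q^3/8=\Omega(k|p|)$ additions. ∎

### A.3 Proof of Theorem 3(a)

**The stack.** We use the range variant of asymmetric numeral systems. We give the details because we need a bound that holds for every stack content.

**Lemma 1.** *Put and Take can be implemented, for distributions with at most $S$ outcomes, in time linear in the number of outcomes and with the following properties.*

1. *Every Take has cost at least $-(m+1)$.*
2. *Suppose at most $2S$ operations turn a string $u$ into $w$. Let $C$ be their total cost, and $C^*$ the largest total cost of a suffix of the sequence of operations. Then $|w|\le\max\{|u|+C,\ 3m+C^*\}+2$.*
3. *Starting from $w$ followed by arbitrary bits, the operations can be undone in reverse order, ending with a string that begins with $u$. Undoing a Put needs its distribution and returns its symbol. Undoing a Take needs its distribution and its symbol.*

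*Proof.* Let $M=2^m$. View a string $w$ of length at least $2m$ as a *state* and a *tail*. The state $\sigma\in[M^2,2M^2)$ is $M^2$ plus the integer written by the first $2m$ bits, and the tail is the rest. Define the height $H(w)=|w|+\log(\sigma/M^2)$, which lies in $[|w|,|w|+1)$.

A *table* is a list of nonnegative integers $N_a$ with sum $M$. Write $B_a=\sum_{a'<a}N_{a'}$.

To *push* a symbol $a$ with $N_a\ge1$, move the lowest bit of $\sigma$ to the front of the tail for as long as $\sigma\ge2MN_a$. This leaves $\sigma\in[MN_a,2MN_a)$. Then replace $\sigma$ by

$$M\lfloor\sigma/N_a\rfloor+B_a+(\sigma\bmod N_a).$$

This map is a bijection from $[MN_a,2MN_a)$ onto the states whose residue modulo $M$ lies in $[B_a,B_a+N_a)$.

To *pop*, identify $a$ from that residue and invert the bijection. Then move bits from the tail into the low end of $\sigma$ for as long as $\sigma<M^2$. At most $m$ bits move.

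The two ranges have the form $[z,2z)$, so a chain of halvings meets each of them at most once. Hence push and pop undo each other. Both commute with appending bits to a string on which they are defined. Each loop amounts to one shift, whose length is found from the bit lengths of $O(\log S)$-bit integers. A lookup table of size $O(S)$, built once, gives these in constant time.

Suppose a push moves $r$ bits and changes the state from $\sigma$ to $\sigma'$. Both $\sigma/(2^rN_a)$ and $\sigma'/M$ lie in $[z,z+1)$ for the same integer $z\ge M$. So the change in height, $r+\log(\sigma'/\sigma)$, is within $\log(1+1/M)\le2/M$ of $\log(M/N_a)$. A pop reverses such a change.

Before each Put or Take, append zeros to the far end of the string if it is shorter than $3m$, until its length is $3m$. Then proceed as follows.

- For Put, start from $N_a=\lceil(M-S)P(a)\rceil$. These sum to at most $M$. Add the shortfall to the first entry, and push.
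- For Take, start from $N_a=\lfloor(M+S)Q(a)\rfloor$. These sum to at least $M$. Lower the entries in a fixed order until the sum is $M$, and pop.

A symbol returned by Take has $N_a\ge1$, so $Q(a)\ge1/(2M)$. This proves item 1.

Put has $N_a/M\ge(1-S/M)P(a)$, and Take has $N_a/M\le(1+S/M)Q(a)$. Apart from padding, an operation therefore raises $H$ by at most its cost plus $2S/M+2/M\le4S/M$. Over $2S$ operations these errors total at most $8S^2/M\le1$. If padding never occurs, the height starts below $|u|+1$. Otherwise it is below $3m+1$ just after the last padding. Item 2 follows.

Finally, suppose $r$ zeros are padded in total. For every string $y$, the same pushes and pops without padding turn $u0^ry$ into $wy$. Inverting them proves item 3. ∎

**The encoder is well defined.** We first bound the mass lost by pruning.

**Lemma 2.** *If $0<\tau\le\beta(n)$, then $(1-\delta|R(n)|)\,\beta(n)\le b(n)\le\beta(n)$. In particular, $b(n)>0$.*

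*Proof.* With $\beta(\bot)=1$, every $g\in R(n)$ satisfies $\beta(g)=\lambda(g)\sum_{e=(g,c)}\theta_e\beta(c)$. Comparison with (3) shows by induction that $\Delta=\beta-b$ is nonnegative. Since $\lambda\le1$,

$$\Delta(g)\le\big(b^\circ(g)-b(g)\big)+\sum_{e=(g,c)}\theta_e\Delta(c).$$

Unrolling this from $n$, with $\Delta(\bot)=0$, gives $\Delta(n)\le\sum_{g\in R(n)}t(g)\big(b^\circ(g)-b(g)\big)$. By (3), each term is at most $\delta\tau\le\delta\beta(n)$. ∎

A call with $0<\tau\le\beta(n)$ visits only units with $b>0$. It starts at one, Take returns only arcs with $Q_g(e)>0$, and at any other unit $b(g)>0$ forces $b(c)>0$. In particular, every visited indicator agrees with $\mathbf x$. By (3), every visited unit satisfies

$$z(g):=t(g)\,b(g)\ge\delta\tau.\tag{7}$$

At a product unit, (7) reads $t(g)\,b(c)\prod_i\beta(s_i)\ge\delta\tau$. Since $\beta\le1$, this gives $0<\tau_j\le\beta(s_j)$. So every nested call satisfies the hypothesis of Lemma 2 as well.

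**Correctness of the decoder.** Put $\phi(\bot)=\emptyset$. We claim that Dec retraces Enc backwards, and that it knows $\mathbf x$ on $\phi(c)$ whenever it stands at $c$. We use induction on the scope size of the call and, within a call, on the number of steps.

The distribution $P_c$ does not depend on $\mathbf x$. By Lemma 1, the decoder therefore recovers the encoder's arc $e=(g,c)$. There are three cases.

- If $g$ is an indicator, it gives the correct value of its variable.
- If $g$ is a product unit, the decoder can compute $b(c)$ and hence $\tau_1$. After decoding $s_1$ it can compute $\beta(s_1)$, and hence $\tau_2$ if there is a second side child. The scopes of $c$ and of the side children cover $\phi(g)$.
- If $g$ is a sum unit, then $\phi(g)=\phi(c)$. So the decoder can compute $Q_g$ and undo the Take.

The graph is acyclic, so the decoder reaches $n$ exactly when it has undone the whole call.

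**Efficiency.** The running time rests on the following observation.

**Lemma 3.** *The regions of the calls made in one execution are pairwise disjoint.*

*Proof.* A call nested inside a call on $n$ has scope size at most $|\phi(n)|/2$. Its region therefore misses $R(n)$.

If neither of two calls is nested in the other, they originate from two different side children met on a single walk. These have disjoint scopes. Indeed, they are either the two children of one product unit, or one is a child of a product unit and the other lies below that unit's other child. Scopes are nonempty, so the two regions are disjoint. ∎

Scope sizes are computed once in $O(S)$ time, by copying at sum units and adding at product units. A search from $n$ builds $R(n)$, its lists of incoming arcs and $t$, in time proportional to the number of its units and their outgoing edges. By Lemma 3 these times sum to $O(S)$.

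Also by Lemma 3, each unit receives at most one value $b$ and is visited at most once. Each value $\beta$ is computed at most once, and only when its whole scope is known. The tables for $P_c$ and $Q_g$ take time proportional to the number of arcs entering $c$ or leaving $g$. Thus both procedures run in $O(S)$ time, and they perform at most $2S$ stack operations.

**Codeword length.** For a call, let $\varepsilon\ge0$ be the sum of $\log(\beta(n')/b(n'))$ over the starting units $n'$ of that call and of all calls nested in it. By Lemmas 2 and 3,

$$2^{-\varepsilon}\ge\prod_{n'}\big(1-\delta|R(n')|\big)\ge1-\delta S=\tfrac12,$$

so $\varepsilon\le1$.

**Lemma 4.** *Let $0<\tau\le\beta(n)$ and $d=|\phi(n)|$. The operations of $\mathrm{Enc}(n,\tau)$ have total cost $\log(1/\beta(n))+\varepsilon$. Every suffix of them has cost at most*

$$\log(1/\tau)+(1+\log d)\log(1/\delta)+m+1+\varepsilon.$$

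*Proof.* We use induction on $d$. The terms $\varepsilon$ of the nested calls are nonnegative, and each occurs at most once in any suffix. We leave them out below and add them back at the end. A complete nested call on $s$ then counts as $\log(1/\beta(s))\ge0$.

An iteration along $e=(g,c)$ costs exactly $\log(z(c)/z(g))$. At a sum unit, its Take and Put cost

$$\log\frac{\theta_e\,b(c)}{b(g)}+\log\frac{t(c)}{t(g)\,\theta_e}.$$

At any other unit, the cost is $\log(1/\lambda(g))+\log(t(c)/t(g))$, and $b(g)=\lambda(g)b(c)$.

Since $z(\bot)=1$, the iterations from $g$ onwards cost $\log(1/z(g))$. For $g=n$ this is $\log(1/\beta(n))+\log(\beta(n)/b(n))$, which proves the first claim.

The empty suffix satisfies the second claim because $\tau\le1$. Any other suffix begins in one of three places.

*At the start of an iteration.* By (7), it costs at most $\log(1/(\delta\tau))$.

*At the Put of an iteration.* Compared with the previous case, it omits at most one Take or some complete nested calls. By Lemma 1, it costs at most $\log(1/(\delta\tau))+m+1$.

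*Inside the call on a side child $s_j$ of $g$.* Since $|\phi(s_j)|\le d/2$, the part inside that call costs at most

$$\log(1/\tau_j)+\log d\cdot\log(1/\delta)+m+1.$$

It is followed by the calls on $s_i$ for $i<j$, the Put, and the iterations from $c$ onwards. By (4), these cost

$$\sum_{i<j}\log\frac1{\beta(s_i)}+\log\frac{t(c)}{t(g)}+\log\frac1{t(c)\,b(c)}=\log\frac{\tau_j}{\delta\tau}.$$

Adding the two parts cancels $\tau_j$ and gives the stated bound. ∎

Now let $K=\lceil\ell(\mathbf x)\rceil$, and run Enc on the root with $\tau=2^{-K}$, starting from any string $u$. Lemmas 1 and 4, together with $\varepsilon\le1$ and $K\le\ell(\mathbf x)+1$, show that the final string $w$ satisfies

$$|w|\le\ell(\mathbf x)+\max\{|u|,L\}+3,\qquad L:=\big\lceil(1+\log D)\log(2S)\big\rceil+4m+2.\tag{8}$$

**The code.** Let $\rho=O(D)$ be the number of bits in a fixed-length description of $\mathbf x$. A header of $\lceil\log(\rho+2)\rceil$ bits holds either an integer in $\{0,\dots,\rho\}$ or an escape symbol. One pass and at most $\rho$ halvings decide whether $\ell(\mathbf x)>\rho$, and find $K$ if not.

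If $\ell(\mathbf x)>\rho$, which includes the case $p(\mathbf x)=0$, send the escape symbol and the fixed-length description. Otherwise send $K$ and the string $w$ obtained from empty $u$.

Since $S=O(|p|)$ and $D\le|p|$, (8) bounds the overhead by $\log D\cdot\log|p|+O(\log|p|)$. The decoder returns $\mathbf x$ whatever bits follow the codeword, so the code is prefix-free. ∎

### A.4 Proof of Theorem 3(b)

By (8), Alg. 2 loses at most three bits if it starts from a string of length at least $L$. We obtain that string from $\mathbf x$ itself. The escape case is handled as before, so assume $\ell(\mathbf x)\le\rho$.

**Choosing a suffix.** Let $j$ be the largest index with $p(\mathbf x_{>j}\mid\mathbf x_{\le j})\le2^{-L}$, or $j=0$ if there is none. This probability is nondecreasing in $j$, so binary search finds $j$ with $O(\log D)$ passes over the circuit. In either case $j<D$ and

$$p(\mathbf x_{>j+1}\mid\mathbf x_{\le j+1})>2^{-L}.\tag{9}$$

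**Coding the suffix.** The suffix may contain many predictable variables, so we cannot afford a pass for each. We use arithmetic coding in rounds that skip over them. Begin with $i=j$ and the interval $[0,1)$.

In a round, $\mathbf x_{\le i}$ is known. For each $r>i$, let $y_r$ be the most probable value of $X_r$ given $\mathbf x_{\le i}$, with ties broken in a fixed way. In a smooth and decomposable PC, one forward and one backward pass give all single-variable marginals under given evidence (Darwiche, 2003). So all $y_r$ are found in $O(S)$ time.

Partition the completions of $\mathbf x_{\le i}$ into cells. For $r>i$ and $a\ne y_r$, cell $(r,a)$ contains the completions that agree with $\mathbf y$ at positions $i+1,\dots,r-1$ and have $X_r=a$. A last cell contains $\mathbf y$ alone. Order the cells by $(r,a)$, divide the current interval in proportion to their conditional probabilities, and keep the part belonging to $\mathbf x$. This extends the known prefix to position $r$, or to $D$ for the last cell. Repeat until $i=D$.

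The cells with first coordinate at most $r$ have total probability $1-p(y_{i+1},\dots,y_r\mid\mathbf x_{\le i})$. So the endpoints of any cell take $O(1)$ passes. Given a point of the final interval, the decoder finds the right cell by binary search on $r$, with $O(\log D)$ passes.

Cell $(r,a)$ has probability at most $p(X_r=a\mid\mathbf x_{\le i})\le1/2$, because $a\ne y_r$. Hence every round except possibly the last shrinks the interval by at least half. The first round reveals at least $x_{j+1}$, so (9) allows at most $L+2$ rounds.

The final interval has length $\eta=p(\mathbf x_{>j}\mid\mathbf x_{\le j})$. Let $u$ be the first $\lceil\log(1/\eta)\rceil+1\le\rho+1$ binary digits of its midpoint. Every finite binary fraction that begins with $u$ lies in the interval. Given $\mathbf x_{\le j}$, the decoder can therefore recover $\mathbf x_{>j}$ from any string that begins with $u$, reading at most its first $\rho+1$ bits. Encoding and decoding the suffix take $O(SL\log D)$ time.

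**Coding the prefix.** If $j=0$, send $j$ and $u$, where $|u|<\ell(\mathbf x)+2$.

If $j\ge1$, then $|u|\ge L$. Form a circuit for the marginal of $X_1,\dots,X_j$ by deleting the units whose scopes miss these variables and contracting the products left with one child. The deleted units marginalize to 1. By smoothness, every surviving sum unit keeps all its children. The result is smooth and decomposable and has at most $S$ units and edges. Appx. A.3 uses $S$ and $D$ only as upper bounds, so (8) holds for this circuit with the same $L$.

Encode $\mathbf x_{\le j}$ by Alg. 2, starting from $u$, with $K=\lceil\log(1/p(\mathbf x_{\le j}))\rceil\le\rho$. By (8),

$$|w|\le\log\frac1{p(\mathbf x_{\le j})}+|u|+3\le\ell(\mathbf x)+5.$$

Send $j$ and $K$ in a fixed-length header of $2\log D+O(1)$ bits, followed by $w$.

The decoder first recovers $\mathbf x_{\le j}$. By Lemma 1 it is left with a string that begins with $u$, from which it recovers $\mathbf x_{>j}$. It succeeds whatever bits follow the codeword, so the code is prefix-free. The total time in each direction is $O(SL\log D)=O(|p|\log^2D\log|p|)$. ∎
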